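# How Many Reverse-Reachable Sets Does Multi-Round Influence Maximization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sampling cost of non-adaptive multi-round influence maximization (MRIM), where $k$ seeds are chosen for each of $T$ independent diffusions. Sun, Huang, Yu and Chen obtain approximation ratio $1/2-\varepsilon$ from a number of reverse-reachable (RR) sets at least quadratic in $T$. We ask how far this can be improved by algorithms that see the network only through RR sets.

Unless NP = RP, every such polynomial-time algorithm with ratio at least $0.6315$ needs $T^{2-o(1)}$ RR sets. This covers the optimal ratio $1-1/e-\varepsilon\approx0.6321-\varepsilon$ for small $\varepsilon$. If $k$ is a fixed constant, the lower bound becomes $T^{3/2-o(1)}$. We match both exponents. At ratio $1/2-\varepsilon$, in contrast, a number of RR sets nearly linear in $T$ suffices. This saving requires a new sampling scheme: with equally many RR sets from each uniformly random root, every constant ratio needs $T^{2-o(1)}$ of them, regardless of running time.

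## 1 Introduction

An advertiser who promotes a product on a social network often runs several rounds of marketing and wants to reach as many distinct users as possible. Sun, Huang, Yu and Chen [16] formalize this as multi-round influence maximization (MRIM). In the non-adaptive version, $k$ seeds for each of $T$ rounds are fixed in advance.

Their scalable algorithm CR-NAIMM has ratio $1/2-\varepsilon$. It picks at least on the order of $kT$ random roots and generates $T$ reverse-reachable (RR) sets from each, so its sample size is at least quadratic in $T$. They note that RR sets are wasted in the multi-round setting and propose a cheaper heuristic, without a guarantee. They also observe a trade-off between efficiency and approximation ratio in their two greedy algorithms.

We show that, for reverse sampling, such a trade-off is inherent. Standard tools raise the ratio to $1-1/e-\varepsilon$, the best possible in polynomial time [6, 9]. A new algorithm lowers the sample size to nearly linear in $T$. Unless NP = RP, no polynomial-time algorithm does both.

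The table gives the least exponent of $T$ in the number of RR sets (see Definition 1). The lower bounds hold in the independent cascade model, and the upper bounds hold in the more general triggering model.

| Algorithms using only RR sets | Constant ratio $\alpha$ | Least exponent | Assumption |
|---|---|---|---|
| Equally many RR sets per random root | $0<\alpha<1-1/e$ | $2$ | none |
| All, or all polynomial-time | $0<\alpha<1/2$ | $1$ | none |
| Polynomial-time, $k$ fixed | $0.6315\le\alpha<1-1/e$ | $3/2$ | NP ≠ RP |
| Polynomial-time, $k$ in the input | $0.6315\le\alpha<1-1/e$ | $2$ | NP ≠ RP |

The difficulty comes from reusing seeds, which is pointless in a single round. A seed used once is wasted if its followers will be reached anyway by a weak seed repeated in every round. Detecting this can take about $T$ RR sets, and there can be about $T$ seeds to check. This uncertainty alone does not rule out the ratio $1-1/e-\varepsilon$, but it does when combined with the hardness of maximum coverage.

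Our contributions are: (a) an unconditional quadratic lower bound for the sampling scheme of [16] (Section 3); (b) lower bounds near the optimal ratio for polynomial-time algorithms with arbitrary sampling schemes, assuming NP ≠ RP (Section 4); and (c) algorithms that attain all the exponents (Section 5). The lower bounds do not apply to algorithms that read the edge probabilities directly. For arbitrary sampling schemes, the least exponent for $1/2\le\alpha<0.6315$ remains open.

### 1.1 Related Work

Kempe, Kleinberg and Tardos [9] introduced the triggering model and the discrete influence maximization problem. Reverse sampling is due to Borgs et al. [3], and CR-NAIMM builds on its refinement IMM [17]. The multi-round objective also appears in Lei et al. [10]. The GPU implementation of MRIM in [15] keeps the scheme of $T$ searches per root.

For one round, Sadeh, Cohen and Kaplan [13] bound the number of simulations needed. Zhang [19] and Seddighin [14] remove the factor $k$ from the running time, and [14] proves lower bounds in terms of $k$ for plain RR sampling. We know of no earlier superlinear lower bound in $T$ on the number of RR sets.

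Our main reduction follows Kapralov, Post and Vondrák [8] in combining Feige's theorem [6] with missing information. There the missing information is the future of an online input. Here it can be bought with samples, and we determine the price. Blanc et al. [2] derive trade-offs between time and samples from NP-hardness in learning theory. Section 3 uses moment matching, a standard tool in distribution estimation [11, 18].

Our algorithm uses multiplicative weights [1], with an analysis in the style of smoothness arguments for games [12]. Its discounting resembles online allocation with concave returns [5]. Varying the number of inner samples is familiar from multilevel Monte Carlo [7], although our gradient estimates keep a large bias on purpose.

## 2 Model and Problem Definition

### 2.1 Multi-Round Diffusion

Let $V$ be a set of $n\ge2$ nodes. In the triggering model, each node independently draws a random set of incoming *live* edges, and a seed set activates all nodes that it reaches along live edges. In the independent cascade (IC) model, all edges are live independently. An edge is *sure* if its probability is 1.

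An *RR set* with root $v$ is the set of nodes that reach $v$ in a fresh live-edge graph. Let $D_v$ be its distribution, and let $p_v(S)=\Pr_{R\sim D_v}[R\cap S\ne\emptyset]$.

A *schedule* is a sequence $\mathcal S=(S_1,\dots,S_T)$ with $|S_t|\le k$. The rounds use independent live-edge graphs, so the expected number of nodes activated at least once is
$$\rho(\mathcal S)=\sum_{v\in V}\Big(1-\prod_{t=1}^T\big(1-p_v(S_t)\big)\Big).\tag{1}$$
Non-adaptive MRIM asks to maximize $\rho$. We write $\mathrm{OPT}$ for the maximum and $\mathrm{opt}=\mathrm{OPT}/n$. We assume $kT\le n$, since otherwise every node can be seeded.

### 2.2 Reverse Sampling Algorithms

**Definition 1.** An *RR algorithm* is given $V$, $T$ and $k$. It may repeatedly name a root $v$, depending on earlier answers, and receive an independent sample of $D_v$. It then outputs a schedule $\mathcal S$.

- It has *ratio* $\alpha$ if $\mathbb E\rho(\mathcal S)\ge\alpha\,\mathrm{OPT}$ on every instance.
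- It has *exponent* $\beta$ if, for some constant $c$, it draws at most $c\,(k\log n)^c\,T^\beta/\mathrm{opt}$ RR sets in expectation on every instance.
- It is *efficient* if its expected running time is polynomial in $n$.
- It has *fixed depth* if it draws all RR sets in batches, each consisting of $d=d(n,T,k)$ RR sets from one independent uniformly random root.

The factor $1/\mathrm{opt}$ is the usual one in reverse sampling [17]. A batch with $d=T$ is the *multi-round RR set* of [16], so CR-NAIMM has fixed depth.

## 3 Fixed-Depth Sampling

We first show that a constant ratio requires many roots and, at fixed depth, many RR sets per root. The second requirement rests on the following lemma.

**Lemma 1.** For every integer $J\ge1$ and every $\delta>0$, there are finitely supported distributions $\nu_0,\nu_1$ on $[0,\infty)$ that have the same first $J$ moments and satisfy $\nu_0(\{0\}),\nu_1(\{1\})\ge1-\delta$.

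*Proof.* For a large $K$, take $x_0=0$, $x_1=1$ and $x_i=(i-1)K$ for $2\le i\le J+1$. Put $c_i=\prod_{j\ne i}(x_i-x_j)^{-1}$. These are the coefficients of a divided difference of order $J+1$, so $\sum_ic_ix_i^j=0$ for $0\le j\le J$.

As $K\to\infty$, the numbers $c_0$ and $c_1$ have opposite signs and absolute value $(1+o(1))/(J!K^J)$. All other $c_i$ are $O(K^{-J-1})$. The positive and negative parts of the measure with mass $c_i$ at $x_i$ have equal total mass. Normalizing them gives the two distributions. ∎

**Theorem 1.** Fix $\alpha>0$. Even in the IC model with $k=1$, every RR algorithm with ratio $\alpha$ and exponent $\beta$ has $\beta\ge1$. If it has fixed depth, then $\beta\ge2$.

*Proof.* Let $n=T^5$ and $T\to\infty$.

*Many roots.* Take $T$ disjoint stars of equal size, with sure edges from centers to leaves, and label the nodes uniformly at random. Then $\mathrm{opt}=1$. An algorithm that queries $q$ distinct roots sees at most $q$ centers. If $q\le T$, each unseen label is a center with conditional probability at most $T/(n-2T)$. Hence $\mathbb E\rho/n\le\mathbb E q/T+o(1)$. This gives $\mathbb Eq\ge(\alpha-o(1))T$ and $\beta\ge1$.

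Now suppose that the algorithm has fixed depth $d$ and $\beta<2$. It draws at least $dq$ RR sets. So $d\le T^{1-\gamma}$ for large $T$, where $\gamma=(2-\beta)/2$.

*Large depth.* Fix an integer $C>4/\alpha$, and apply Lemma 1 with $J=\lceil2/\gamma\rceil$ and $\delta=C^{-2}$. Take $C$ sources and $n-C$ targets, and choose a source $s^*$ uniformly. The edge from source $s$ to target $v$ has probability $\lambda_{sv}/T$. The $\lambda_{sv}$ are independent, with law $\nu_1$ if $s=s^*$ and $\nu_0$ otherwise.

Seeding $s^*$ in every round shows that $\mathrm{opt}\ge1/2$ with probability $1-o(1)$. So, with probability $1-o(1)$, the algorithm uses at most $T^2$ batches, and their roots are distinct.

A batch at a new target shows a string of $d$ bits for each source. Given $\lambda$, a string with $i$ ones has probability $(\lambda/T)^i(1-\lambda/T)^{d-i}$. Summed over all strings, the absolute values of the coefficients of $\lambda^j$ equal $\binom dj(2/T)^j\le(2d/T)^j$. The terms with $j\le J$ have the same expectation under $\nu_0$ and $\nu_1$. The two laws of the string are therefore at total variation distance $O((d/T)^{J+1})=o(T^{-2})$.

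Up to probability $o(1)$, the algorithm thus behaves as if all $\lambda_{sv}$ had law $\nu_0$. In that case its output is independent of $s^*$. So it seeds $s^*$ in at most $(1/C+o(1))T$ rounds in expectation.

Call a target *typical* if $\lambda_{s^*v}=1$ and all its other $\lambda_{sv}$ are 0. The expected fraction of atypical targets is at most $C\delta=1/C$. An unseeded typical target is activated with probability at most $1/T$ times the number of rounds that seed $s^*$. Hence $\mathbb E\rho/n\le2/C+o(1)$, which contradicts $\mathbb E\rho/n\ge\alpha/2-o(1)$. ∎

## 4 Sampling Near the Optimal Ratio

We now allow arbitrary sampling. We use the following form of Feige's theorem.

**Lemma 2 ([6]; see [8, Section 2]).** For every $\eta>0$, given a family $\mathcal F$ of subsets of a set $U$ and an integer $\kappa$, it is NP-hard to distinguish these cases.

- YES: some $\kappa$ sets cover $U$.
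- NO: for every $j\ge0$, any $j$ sets leave at least an $e^{-j/\kappa}-\eta$ fraction of $U$ uncovered.

The statement in [8] has $(1-1/\kappa)^j$ in place of $e^{-j/\kappa}$ and is restricted to $j\le c_0\kappa$, for any fixed $c_0$. Our form follows by taking $c_0=\ln(1/\eta)$ and error $\eta/2$. We may assume that $\kappa$ is large, because bounded $\kappa$ can be handled by exhaustive search. We also assume that $\mathcal F$ covers $U$.

Let $N=|U|+|\mathcal F|+\kappa$, and let $a\ge2$ be a constant integer chosen later. All $o(1)$ terms refer to $N\to\infty$.

### 4.1 Two Hard Networks

Both networks are IC networks built from $M$ *blocks*. Block $i$ contains:

- a *hub* $(i,u,u')$ for each $(u,u')\in U^2$, with sure edges to $T$ private leaves;
- a *local seed* $(i,F)$ for each $F\in\mathcal F$, with sure edges to all hubs $(i,u,u')$ with $u\in F$.

Block $i$ has a hidden bit $\theta_i$, equal to 1 with probability $0.06$. All hidden bits are independent.

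**Network I** ($k$ in the input). Let $T=N^a$, $M=100T$ and $k=95\kappa$. Add a *gate* for each $u'\in U$, with an edge of probability $3\theta_i/T$ to every hub $(i,u,u')$. Add a *global seed* for each $F\in\mathcal F$, with sure edges to the gates $u'\in F$.

**Network II** ($k$ fixed). Let $m=N^a$, $M=m^2$ and $T=\lceil0.944\,\kappa M/k\rceil$. Divide the blocks into $m$ groups of size $m$. Group $j$ has a hidden bit $\xi_j$, equal to 1 with probability $5/6$. Put
$$p_1=\frac{100}{\kappa m},\qquad p_2=\frac{\lceil\ln T\rceil}{T}.$$
Add a node $s_j$ for each group, and one node $z$. Every hub of a block $i$ in group $j$ gets an edge of probability $p_1\theta_i$ from $s_j$ and an edge of probability $p_2\theta_i\xi_j$ from $z$.

Network I has about $T$ hidden bits, each costing about $T$ RR sets to learn. It also poses a hard coverage problem inside each round, which needs a large $k$. Network II replaces that problem with a second layer of hidden bits. It has roughly $T$ bits costing $\sqrt T$ each, and roughly $\sqrt T$ bits costing $T$ each.

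In both networks, all but an $o(1)$ fraction of the nodes are leaves. The *value* of a schedule is the expected fraction of leaves that it activates, which equals $\rho/n\pm o(1)$.

**Lemma 3.** In the YES case, the expectation of $\mathrm{opt}$ over the hidden bits is at least $0.997-o(1)$ in Network I and at least $0.999-o(1)$ in Network II.

*Proof.* Fix a cover of size $\kappa$. Its $\kappa$ local seeds activate all leaves of a block. With probability $1-o(1)$, the frequencies of the hidden bits are within $o(1)$ of their means.

In Network I, let each round use the $\kappa$ global seeds of the cover, and spend its other $94\kappa$ seeds on 94 new blocks with $\theta_i=0$. This activates all but $o(M)$ of these blocks. A hub with $\theta_i=1$ is missed with probability at most $e^{-3}$. The value is at least $1-0.06e^{-3}-o(1)$.

In Network II, activate every block with $\theta_i=0$ by local seeds. Use $s_j$ in $\lceil2.4/p_1\rceil$ rounds whenever $\xi_j=0$, and use $z$ in $\lceil T/\sqrt{\ln T}\rceil$ rounds. The total number of seeds is
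$$(0.94+0.024/6+o(1))\,\kappa M=(1+o(1))\,kT.$$
Giving up $o(M)$ blocks brings this down to $kT$. No node is used more than $T$ times. So listing equal seeds consecutively and dealing the list cyclically to the rounds gives a schedule.

Hubs with $\theta_i=\xi_j=1$ are missed with probability $o(1)$. Hubs with $\theta_i=1$ and $\xi_j=0$ form a $0.01+o(1)$ fraction, and each is missed with probability at most $e^{-2.4}$. The value is at least $1-0.01e^{-2.4}-o(1)$. ∎

The *blind value* of a fixed schedule is its value averaged over the hidden bits.

**Lemma 4.** In the NO case, every schedule has blind value at most $0.6294+2\eta+o(1)$ in Network I and at most $0.6304+2\eta+o(1)$ in Network II.

*Proof.* A seeded hub or leaf can be replaced by a local seed that reaches it. A seeded gate can be replaced by a global seed that reaches it. Neither change loses a leaf, so assume that no hub, leaf or gate is seeded. Let $\kappa b_i$ be the number of local seeds used in block $i$ over all rounds, and let $\bar b$ be the mean of the $b_i$.

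We use two inequalities. First, $e^{-jp}-(1-p)^j\le je^{-(j-1)p}p^2/2\le p$ for $p\in[0,1]$ and integers $j\ge0$. Second, the weighted AM–GM inequality gives, for $D>0$,
$$0.94+0.01De^{-y}\ \ge\ (94/99)^{0.99}D^{0.01}e^{-y/100}.\tag{2}$$

*Network I.* Let round $t$ use $\kappa y_t$ global seeds, and let $\bar y$ be the mean of the $y_t$. The budget gives $\bar b+\bar y/100\le0.95$.

By the NO condition and Jensen's inequality, the local seeds miss at least an $e^{-\bar b}-\eta$ fraction of the pairs $(i,u)$. For the same reasons, the average gate is active in at most $T(1-e^{-\bar y}+\eta)$ rounds.

Suppose that $(i,u)$ is missed and gate $u'$ is active in $j$ rounds. Then hub $(i,u,u')$ stays inactive with probability $0.94+0.06(1-3/T)^j$. Averaging over $u'$ by convexity, the expected inactive fraction is at least
$$e^{-\bar b}\Big(0.94+0.06\exp\big(-3+3e^{-\bar y}\big)\Big)-2\eta-o(1).$$
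Since $3e^{-y}\ge1+\ln3-y$, the expression in large parentheses is at least $0.94+0.01De^{-\bar y}$ with $D=18e^{-2}$. By (2), the main term is at least
$$e^{-0.95}(94/99)^{0.99}(18e^{-2})^{0.01}>0.3706.$$

*Network II.* Let $s_j$ be used in $y_j/p_1$ rounds, and let $\bar y$ be the mean of the $y_j$. Since $m/p_1=\kappa M/100$, the budget gives $\bar b+\bar y/100\le0.944+o(1)$.

Consider block $i$ in group $j$. Count only the events $\theta_i=0$ and $(\theta_i,\xi_j)=(1,0)$, which have probabilities $0.94$ and $0.01$. The expected inactive fraction of the block is then at least
$$e^{-b_i}(0.94+0.01e^{-y_j})-\eta-p_1.$$
Apply (2) with $D=1$ and average over the blocks by convexity. Up to $o(1)$, the main term is at least $e^{-0.944}(94/99)^{0.99}>0.3696$. ∎

### 4.2 The Lower Bounds

An algorithm with few RR sets does little better than a blind schedule.

**Lemma 5.** Suppose that an RR algorithm draws $Q$ RR sets in expectation on the random network. Its expected value exceeds the largest blind value by at most
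$$\frac{3Q}{TM}\quad\text{in Network I},\qquad\quad\frac{(p_1+p_2)Q}{M}+\frac{p_2Q}{m}\quad\text{in Network II}.$$

*Proof.* An answer is random only if the root is a hub or one of its leaves. It then depends only on the one or two uncertain edges entering that hub.

To answer the query, first toss a coin for each such edge, with bias $3/T$, $p_1$ or $p_2$ as appropriate. On tails, the edge is not live. On heads, *expose* the hidden bits in its probability, and make the edge live if they all equal 1.

Condition on the algorithm's randomness, the coins and the exposed bits. The output is then fixed, and the unexposed bits retain their original product distribution. A block with no exposed bit, counting the bit of its group, contributes exactly its share of the blind value. Any other block contributes at most $1/M$ more.

Coins of bias $p$ show heads at most $pQ$ times in expectation. An exposed $\theta_i$ affects one block, and an exposed $\xi_j$ affects $m$ blocks. The bounds follow. ∎

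**Theorem 2.** Assume NP ≠ RP. Consider an efficient RR algorithm for the IC model with ratio at least $0.6315$ and exponent $\beta$.

(a) If it works for all $k$, then $\beta\ge2$.

(b) If it works for some fixed $k\ge1$, then $\beta\ge3/2$.

*Proof.* Suppose that $\beta<2$ in (a) or $\beta<3/2$ in (b). Take $\eta=10^{-5}$, and use Network I or Network II respectively.

In both networks $kT\ge M$, so one local seed per block shows that $\mathrm{opt}\ge1/(2N)$. Also $k=O(N)$, and $\log n\le N$ for large $N$. Hence $Q\le N^{O(1)}T^\beta$, where the $O(1)$ does not depend on $a$.

The excess in Lemma 5 is therefore at most $N^{O(1)}T^{\beta-2}$ in Network I and at most $N^{O(1)}m^{2\beta-3}$ in Network II. Choose $a$ so large that it is $o(1)$. The networks still have size polynomial in $N$.

Given a coverage instance, draw the hidden bits and run the algorithm, answering its queries from the resulting network. Simulate its schedule once and record the fraction of nodes activated. By Lemmas 3–5, the mean of this fraction satisfies the following bounds, up to $o(1)$.

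| | YES | NO |
|---|---|---|
| Network I | at least $0.6315\cdot0.997>0.6296$ | at most $0.62942$ |
| Network II | at least $0.6315\cdot0.999>0.6308$ | at most $0.63042$ |

A constant number of repetitions distinguishes the cases with error at most $1/10$. Stopping after ten times the bound on the expected total running time adds error at most $1/10$. Thus NP ⊆ BPP, which implies NP = RP. ∎

Part (a) also tolerates some forward simulation. In Network I, one RR set from each hub determines a whole live-edge graph, at a cost of $100T|U|^2$ RR sets. So the bound persists if the algorithm also receives $T^{1-\gamma}$ complete live-edge graphs, for any fixed $\gamma>0$.

## 5 Matching Algorithms

We first assume that a guess $g\in(0,1]$ for $\mathrm{opt}$ is given. The sample bounds below hold for every $g$, and the approximation bounds hold when $g\le\mathrm{opt}$. The appendix removes the guess. Fix a small $\varepsilon>0$, on which implied constants may depend.

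### 5.1 Full-Depth Sampling

Exponent 2 follows from a routine combination of known tools. Draw $O(kT\log n/g)$ multi-round RR sets. By (1), a schedule meets such a set in some round with probability $\rho/n$.

There are at most $(n+1)^{kT}$ schedules. By the Chernoff bound, with probability at least $1-\varepsilon$, all their empirical frequencies are accurate within $\varepsilon\,\mathrm{opt}$. The empirical frequency is a monotone submodular function of the node–round pairs, and the schedules form a partition matroid [16]. The polynomial-time algorithm of [4] has expected ratio $1-1/e$ for such problems. Its output satisfies $\mathbb E\rho\ge(1-1/e-3\varepsilon)\mathrm{OPT}$, and it uses $O(kT^2\log n/g)$ RR sets.

This also meets the bounds sought below when $T<\varepsilon^{-4}$. From now on, let $T\ge\varepsilon^{-4}$.

### 5.2 Variable-Depth Sampling

An RR set should be discounted if its root is likely to be activated anyway. Testing this fully takes $T$ more RR sets. Our algorithm runs a partial test, whose length depends on how heavily the current solution covers the RR set.

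The algorithm chooses $r$ candidates per round from a set $X$. For a distribution $x$ on $X$ and a set $R\subseteq X$, write
$$h(R)=1-(1-x(R))^r.$$
There are two versions, each with a threshold $\tau(R)\ge h(R)$.

- **Linear version.** Take $X=V$, $r=k$ and $\tau(R)=h(R)$.
- **Square-root version.** Let $X$ consist of all $k$-subsets of $V$, and take $r=1$. Replace each RR set by the family of $k$-subsets that meet it, which preserves (1). Call $R$ *light* if $h(R)\le T^{-1/2}$ and *heavy* otherwise. Take $\tau(R)=T^{-1/2}$ for light sets and $\tau(R)=1$ for heavy sets.

In both versions $r\ln|X|\le k\ln n$.

**Algorithm 1: Variable-Depth Reverse Sampling**

1. Give every candidate weight 1, and set $I=\lceil kT\ln n/(\varepsilon^2g)\rceil$.
2. For $i=1,\dots,I$:
   - Let $x_i$ be the normalized weights, and define $h$ and $\tau$ from $x_i$.
   - Draw a uniform root $v$ and $R\sim D_v$. Set $w=(1-x_i(R))^{r-1}$.
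   - Draw $Z\sim\mathrm{Poisson}(T\tau(R))$, and then up to $Z$ test sets $R'\sim D_v$. A test set with $h(R')\le\tau(R)$ *rejects* with probability $h(R')/\tau(R)$. Other test sets never reject. At the first rejection, stop testing and set $w=0$.
   - Multiply the weight of every candidate in $R$ by $1+\varepsilon w$.
3. Choose $i\le I$ uniformly, and fill the $rT$ places of the schedule independently from $x_i$.

For the next two lemmas, fix a root $v$ and a distribution $x$ with full support. Expectations are over $D_v$. Define
$$q=\mathbb E\,h(R),\qquad\lambda=Tq,\qquad\Lambda(R)=T\,\mathbb E_{R'}\big[h(R')\,\mathbb I\{h(R')\le\tau(R)\}\big]\le\lambda.$$
By Poisson thinning, $R$ survives its test with probability exactly $e^{-\Lambda(R)}$.

For every nonincreasing function $\psi\ge0$,
$$T\,\mathbb E\big[h(R)\psi(\Lambda(R))\big]\le\int_0^\lambda\psi(s)\,ds.\tag{3}$$
To see this, order the possible sets $R$ by increasing $h$, and assign them consecutive subintervals of $[0,\lambda]$ of lengths $Th(R)\Pr[R]$. Since $\tau(R)\ge h(R)$, the number $\Lambda(R)$ is at least the right endpoint of the interval of $R$.

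**Lemma 6.** The expected number of test sets in one iteration is at most $1+\ln T$ in the linear version and at most $2\sqrt T$ in the square-root version.

*Proof.* Given $R$, each test set rejects with probability $\Lambda/(T\tau)$, and a rejection occurs with probability $1-e^{-\Lambda}$. So the expected number of test sets is $T\tau(1-e^{-\Lambda})/\Lambda$.

In the linear version, apply (3) with $\psi(s)=\min\{1,1/s\}$ and use $\lambda\le T$.

In the square-root version, a light set costs at most $\sqrt T$. A heavy set has $\Lambda=\lambda$ and costs at most $1/q$. Finally, $q\ge T^{-1/2}\Pr[R\text{ heavy}]$. ∎

Fix an optimal schedule $(S_t^*)$ with exactly $r$ candidates per round. Let $o_v$ be its probability of activating $v$, and let $x^*=\frac1{rT}\sum_t\mathbf 1_{S^*_t}$. Define
$$\Phi_v=1-e^{-\lambda},\qquad P_v=rT\,\mathbb E\big[(1-x(R))^{r-1}e^{-\Lambda(R)}x(R)\big].$$
Define $P^*_v$ in the same way as $P_v$, with the last factor $x(R)$ replaced by $x^*(R)$.

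A schedule sampled from $x$ activates $v$ with probability $1-(1-q)^T\ge\Phi_v$. Also $r\,x(R)(1-x(R))^{r-1}\le h(R)$, so (3) with $\psi(s)=e^{-s}$ gives
$$P_v\le\Phi_v.\tag{4}$$
Multiplicative weights will ensure that, on average, $P^*_v$ barely exceeds $P_v$. The next lemma shows that this is enough, despite the bias of the partial tests.

**Lemma 7.**

(a) In the linear version, $\Phi_v+\frac12(P^*_v-P_v)\ge(\frac12-\varepsilon)\,o_v$.

(b) In the square-root version, $\Phi_v+P_v^*-P_v\ge(1-\frac1e-\varepsilon)\,o_v$.

*Proof.* If $\pi_1,\dots,\pi_T\in[0,\varepsilon]$, then $1-\pi_t\ge e^{-\pi_t/(1-\varepsilon)}$. Concavity of $1-e^{-s}$ then gives
$$1-\prod_t(1-\pi_t)\le\frac{1-e^{-\sum_t\pi_t}}{1-\varepsilon}.\tag{5}$$

(a) Put $d_t=\max\{0,p_v(S_t^*)-q\}$. We have $rTx^*(R)=\sum_t|R\cap S^*_t|$ and $(1-x(R))^{r-1}\ge1-h(R)$. Hence
$$P^*_v\ge e^{-\lambda}\sum_t\mathbb E\big[(1-h(R))\,\mathbb I\{R\cap S_t^*\ne\emptyset\}\big]\ge e^{-\lambda}\sum_td_t.$$
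By (4), it suffices to prove $\Phi_v+e^{-\lambda}\sum_td_t\ge(1-\varepsilon)o_v$.

If $q>\varepsilon$, then $\lambda\ge1/\varepsilon$ and $\Phi_v\ge1-\varepsilon$. Otherwise, use $1-p_v(S_t^*)\ge(1-q)\big(1-\frac{d_t}{1-q}\big)$ and (5) to obtain
$$o_v\le1-(1-q)^T+(1-q)^{T-1}\sum_td_t\le\frac{\Phi_v+e^{-\lambda}\sum_td_t}{1-\varepsilon}.$$

(b) Here $h(R)=x(R)$. Let $A$ and $B$ be the contributions of light and heavy sets to $T\,\mathbb E\,x(R)$. Let $A^*$ and $B^*$ be their contributions to $T\,\mathbb E\,x^*(R)$. Then $\Lambda=A$ on light sets and $\Lambda=A+B$ on heavy sets, so
$$\Phi_v+P^*_v-P_v=1-e^{-A}\big[A-A^*+e^{-B}(1+B-B^*)\big].\tag{6}$$

Suppose first that $\Pr[R\text{ heavy}]>\varepsilon$. Then $B\ge\varepsilon\sqrt T\ge1/\varepsilon$, and (6) is at least
$$1-Ae^{-A}-(1+B)e^{-B}\ge1-1/e-\varepsilon.$$

Otherwise, put $Y=A^*+1-e^{-B^*}$. Applying $1+s\le e^s$ twice shows that (6) is at least
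$$1-e^{-A}(1+A-Y)\ge1-e^{-Y}\ge(1-1/e)\min\{1,Y\}.$$
The optimal schedule activates $v$ through a light RR set with probability at most $A^*$. In round $t$, it does so through a heavy RR set with some probability $\pi_t\le\varepsilon$, where $\sum_t\pi_t=B^*$. By (5), $o_v\le\min\{1,Y/(1-\varepsilon)\}$, which completes the proof. ∎

**Theorem 3.** Fix $\varepsilon>0$ and $\ell\ge1$. In the triggering model, there are RR algorithms with the following properties. Each approximation guarantee holds with probability at least $1-n^{-\ell}$, and costs are in expectation.

(a) Approximation $1/2-\varepsilon$ from $O(kT\log^3n/\mathrm{opt})$ RR sets, in polynomial time.

(b) Approximation $1-1/e-\varepsilon$ from $O(kT^{3/2}\log^2n/\mathrm{opt})$ RR sets, in time $n^{O(k)}$.

(c) Approximation $1-1/e-\varepsilon$ from $O(kT^2\log^2n/\mathrm{opt})$ RR sets, in polynomial time and at fixed depth.

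*Proof.* Algorithm 1 runs multiplicative weights with the gain vectors $G_i=w\mathbf 1_R\in[0,1]^X$. For $\varepsilon\le1/2$ and every such sequence, the standard regret bound [1] states that
$$\sum_i\langle G_i,x_i\rangle\ge(1-\varepsilon)\sum_i\langle G_i,x^*\rangle-\frac{\ln|X|}{\varepsilon}.$$
Let bars denote the expectation over the run, a uniform iteration and a uniform root. Taking expectations and multiplying by $rT/I$ gives $\bar P\ge(1-\varepsilon)\bar P^*-\varepsilon g$.

By (4), $\bar P\le\bar\Phi\le\mathbb E\rho/n\le\mathrm{opt}$. So $\bar P^*-\bar P\le4\varepsilon\,\mathrm{opt}$ when $g\le\mathrm{opt}$. Averaging Lemma 7 now gives
$$\mathbb E\rho\ge n\bar\Phi\ge(\alpha-5\varepsilon)\mathrm{OPT},$$
with $\alpha=1/2$ in the linear version and $\alpha=1-1/e$ in the square-root version.

By Lemma 6, the two versions draw $O(kT\log^2n/g)$ and $O(kT^{3/2}\log n/g)$ RR sets respectively. Each RR set is processed in time polynomial in $n$ and $|X|$. Apply Lemma 8 of the appendix to both versions and to the procedure of Section 5.1, and rescale $\varepsilon$. ∎

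Taking $\ell$ large turns these guarantees into ratios in expectation, so Theorems 1–3 establish every row of the table in Section 1. They also separate computation from information. For $0.6315\le\alpha<1-1/e$ and general $k$, exponent $3/2$ provides enough information, but efficient algorithms need exponent $2$ unless NP = RP.

## Appendix: Removing the Guess

The following halving argument is in the style of IMM [17].

**Lemma 8.** Fix $\alpha\in(0,1]$, $0<\varepsilon<\alpha/3$ and $\ell\ge1$. Suppose that a procedure, given $g\in(0,1]$, draws at most $H/g$ RR sets in expectation, where $H\ge T$. Suppose also that its output satisfies $\mathbb E\rho\ge\alpha\,\mathrm{OPT}$ whenever $g\le\mathrm{opt}$. Then $O(H\log n/\mathrm{opt})$ RR sets suffice in expectation to obtain $\rho\ge(\alpha-3\varepsilon)\mathrm{OPT}$ with probability at least $1-n^{-\ell}$. All samples drawn outside the procedure are multi-round RR sets.

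*Proof.* For $g=1,\frac12,\frac14,\dots$, run the procedure $O(\log n)$ times independently. Estimate $f=\rho/n$ for each output from $O(\log n/g)$ fresh multi-round RR sets. If the largest estimate is at least $2g$, or if $g\le1/n$, return the output with the largest estimate.

When $g\le\mathrm{opt}$, each run has $f\ge(\alpha-\varepsilon)\mathrm{opt}$ with probability at least $\varepsilon$, because $f\le\mathrm{opt}$ always. With suitable constants, Chernoff and union bounds show that the following hold with probability at least $1-n^{-\ell}$:

- every estimate is within $\varepsilon\max\{f,g\}$ of $f$;
- every stage with $g\le\mathrm{opt}$ produces an output with $f\ge(\alpha-\varepsilon)\mathrm{opt}$.

On this event, an estimate of at least $2g$ forces $f\ge g$. Since also $\mathrm{opt}\ge1/n$, the algorithm stops only when $g\le\mathrm{opt}$. The returned schedule then has $f\ge(\alpha-3\varepsilon)\mathrm{opt}$.

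On the same event, the algorithm stops no later than the first stage with $2g\le(\alpha-2\varepsilon)\mathrm{opt}$. A stage, once reached, costs $O(H\log n/g)$ in expectation, so the stages up to this one cost $O(H\log n/\mathrm{opt})$. Later stages are reached with probability at most $1/n$ and have $g>1/(2n)$. They add $O(H\log n)$ to the expectation. ∎
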